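# Cyclic broken adaptive ridge rank regression: nonconvergence and undecidability of the selected model

Claude

*Autonomous unpublished manuscript*

## Abstract

The broken adaptive ridge (BAR) method is a surrogate for $L_0$ penalization that is often fitted by cyclic coordinate descent. Seon et al. (2026) apply this algorithm to a fixed quadratic approximation of the induced-smoothed Gehan loss. In this paper, we study the algorithm in exact arithmetic, with no cap on the number of sweeps. For every positive definite slope matrix, it converges for almost every value of the unpenalized estimate. It need not converge for every value: it can alternate forever between two disjoint models. Our main result is that its limit can be uncomputable. For one rational slope matrix, which may be arbitrarily close to the identity, we construct rational inputs on which the algorithm converges to one of two disjoint models, and deciding which one is equivalent to the halting problem. Hence no computable stopping rule always returns the limiting model. Both examples arise from specially constructed right-censored samples, with a fixed smoothing matrix and tuning parameter. They are worst-case examples, and the dimension in the second is fixed but very large. The results concern the cyclic algorithm, whose limit can differ from that of the reweighted ridge recursion.

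## 1 Introduction

Penalizing the number of nonzero coefficients is the most direct approach to variable selection, but it leads to an NP-hard problem. The broken adaptive ridge (BAR) method replaces this problem by a sequence of reweighted ridge regressions (Frommlet and Nuel, 2016). Its limit has the oracle property under suitable conditions (Dai et al., 2018).

To avoid repeated ridge fits, Kawaguchi et al. (2021) solved the BAR fixed-point equation one coordinate at a time. They left the convergence of this cyclic algorithm as an open problem (Remark 2.2 of the arXiv version). Cubadda et al. (2026) use the algorithm for vector autoregressions. For the accelerated failure time (AFT) model, Seon et al. (2026) combine it with the induced smoothing of Brown and Wang (2007). They approximate the smoothed rank loss by a single quadratic, start at the unpenalized estimate, and stop after 100 sweeps or when successive iterates differ by less than $10^{-8}$. They report stable and rapid convergence in practice.

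In this paper, we ask how far that observation can be turned into a guarantee. We first settle the convergence question for a fixed quadratic: convergence holds for almost every input, but not for every input. We then show that no algorithm can always determine the limiting model, even when convergence is promised. This holds with the dimension, the covariates and the tuning parameter all fixed. By contrast, $L_0$ penalization of the same quadratic requires only a fixed number of linear solves.

Convergence theorems for nonconvex coordinate descent, such as that of Mazumder et al. (2011), need unique one-dimensional minimizers. Uniqueness fails at the BAR threshold, and our nonconvergent example adapts the cycling mechanism of Powell (1973) to it. The closest hardness results that we know for learning algorithms are PSPACE-completeness theorems, in growing dimension, for the $k$-means method (Roughgarden and Wang, 2016) and online gradient descent (Chatziafratis et al., 2019). Andrade et al. (2023) proved that replicator dynamics in general games are Turing complete. Our proof also passes through replicator dynamics, but it needs a simulation that tolerates errors. We build one from the piecewise constant vector fields of Asarin et al. (1995) and the two-register scheme of Branicky (1995). The main new step embeds this simulation in a convergent descent algorithm.

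Section 2 describes the algorithm and states the results. Section 3 gives two explicit examples, and Section 4 applies the results to censored data and stopping rules. Section 5 concludes. The remaining proofs are in the Supplementary Materials that follow it.

## 2 Statistical Model

### 2.1 Induced smoothing of the Gehan loss

Consider the AFT model $\log T_i=x_i^T\beta+\varepsilon_i$, $i=1,\dots,n$, with $x_i\in\mathbb R^p$. We observe $x_i$, the follow-up time $\tilde T_i$ and the failure indicator $\delta_i$. Put $e_i(\beta)=\log\tilde T_i-x_i^T\beta$ and $r_{ij}^2=(x_i-x_j)^T\Sigma(x_i-x_j)$. We use the smoothing matrix $\Sigma=I/n$ throughout. The smoothed Gehan loss is

$$
L_n(\beta)=\frac1{n^2}\sum_{i,j:\,x_i\ne x_j}\delta_i\,\Psi\{e_j(\beta)-e_i(\beta),r_{ij}\},\qquad \Psi(t,r)=t\Phi(t/r)+r\phi(t/r),
$$

where $\Phi$ and $\phi$ are the standard normal distribution and density functions. Let $\tilde\beta$ be its minimizer and $A_n=\nabla^2L_n(\tilde\beta)$ the slope matrix.

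### 2.2 Broken adaptive ridge estimation by cyclic updates

The algorithm acts on a quadratic $\frac12(\beta-b)^TA(\beta-b)$, where $A=(a_{jl})$ is positive definite. In rank regression, $(A,b)=(A_n,\tilde\beta)$. Put $c=Ab$ and let $\lambda>0$. A *sweep* performs, for $j=1,\dots,p$ in turn, the update

$$
\alpha_j=c_j-\sum_{l\ne j}a_{jl}\beta_l,\qquad
\beta_j\leftarrow
\begin{cases}
\operatorname{sign}(\alpha_j)\dfrac{|\alpha_j|+\sqrt{\alpha_j^2-4\lambda a_{jj}}}{2a_{jj}},&\alpha_j^2>4\lambda a_{jj},\\[2mm]
0,&\text{otherwise}.
\end{cases}\tag{1}
$$

A nonzero update is the root of $a_{jj}t+\lambda/t=\alpha_j$ that has the larger modulus. Write $\beta^{(k)}$ for the vector after $k$ sweeps, with $\beta^{(0)}=b$ unless stated otherwise. Its support is the *selected model*.

**Remark 1.** Update (1) commutes with rescaling the coordinates, so standardization does not affect it. It is also unchanged when $A$ and $\lambda$ are multiplied by a common positive factor. For $a_{jj}=n$ and $\alpha_j>0$, it is the update in Algorithm 1 of Seon et al. (2026). We read that algorithm as acting on the quadratic above, with the residual refreshed after each coordinate. Every $\alpha_j$ is positive in our examples.

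### 2.3 Convergence and undecidability results

Below, $\|\cdot\|$ is the Euclidean or spectral norm and $\mathbf 1$ is a vector of ones.

**Theorem 1.** *For every positive definite $A$ and every $\lambda>0$, there is a Lebesgue null set $\mathcal N\subset\mathbb R^p$ with the following property. If $b\notin\mathcal N$, then $\beta^{(k)}$ converges from every starting value, and the selected model is eventually constant.*

**Theorem 2.** *Let $0<\epsilon<1$ and $\lambda=1$. There are a dimension $p$, a rational symmetric $A$ with $\|A-I\|<\epsilon$, and $b\in\mathbb R^p$ such that the selected model is $\{p-3,p-1\}$ after every odd sweep and $\{p-4,p-2,p\}$ after every even sweep. Moreover, $\|\beta^{(k)}-\beta^{(k-1)}\|_\infty>1$ for all $k\ge1$.*

Theorem 1 rests on an objective function that each update minimizes along its coordinate. Theorem 2 shows that the exceptional set cannot be removed, even for nearly orthogonal problems.

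For the main result, recall that a two-counter machine has finitely many states $0,\dots,Q$ and two nonnegative integer counters. Each instruction either increments a counter, or tests a counter and decrements it if it is positive. It then moves to a state determined by the instruction and the test. State 0 is the halting state. By Minsky (1967, Chapter 14), there is a machine for which

$$
\mathcal H=\{m\ge0:\text{ the machine halts from state 1 with counters }(m,0)\}
$$

is equivalent to the halting problem, and so is undecidable. We fix such a machine.

**Theorem 3.** *Let $0<\epsilon<1$ and $\lambda=1$. There are a dimension $p$, a rational symmetric $A$ with $\|A-I\|<\epsilon$, disjoint nonempty sets $S_0,S_1\subset\{1,\dots,p\}$, and a computable sequence $b_m\in\mathbb Q^p$ such that, for $b=b_m$:*

*(a) if $m\notin\mathcal H$, the selected model is $S_0$ after every sweep, and $\beta^{(k)}$ converges to the indicator vector of $S_0$;*

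*(b) if $m\in\mathcal H$, the selected model is eventually $S_1$, and $\beta^{(k)}$ converges to a vector with support $S_1$ whose nonzero entries are at least 1.*

Theorem 3 shows that a single matrix makes the algorithm a universal computer. In the proof, the iterates approach a degenerate fixed point at rate $1/k$, and the computation takes place in small deviations of the direction of approach. The cyclic order makes the equations for these deviations nonsymmetric, which lets us prescribe their quadratic terms freely. A covariate just below its threshold enters the model if and only if the machine halts.

## 3 Examples

We take $\lambda=1$ and write $\psi(u)=u^2/(1+u)$, so that

$$
(1+u)+(1+u)^{-1}=2+\psi(u).\tag{2}
$$

### Scenario (a): Two different limits

Let $a_{11}=a_{22}=1$, $a_{12}=1/2$ and $b=(3/2,3/2)^T$. One sweep of (1) reaches the fixed point $(0,(9+\sqrt{17})/8)^T$. The reweighted ridge recursion $\beta\leftarrow\{A+\operatorname{diag}(\beta_j^{-2})\}^{-1}Ab$, started at $b$, keeps both coordinates equal. Their common value follows $t\mapsto9t^2/(4+6t^2)<t$ and tends to zero. Thus the two procedures can select different models, and our theorems should be read as statements about (1).

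### Scenario (b): Five covariates that never settle

Fix a rational $a\in(0,1/20]$. We first construct a positive decreasing sequence with $o_0=a$ and

$$
\psi(o_{i+1})=a(o_{i-1}-2o_i),\qquad i\ge1.\tag{3}
$$

For $(q_i)_{i\ge1}\in[1/4,1/2]^{\mathbb N}$, put $o_i=aq_1\cdots q_i$ and $q_i'=1/2-\psi(o_{i+1})/(2ao_{i-1})$. Since $0<\psi(o_{i+1})\le ao_{i-1}/16$, this defines a self-map of $[1/4,1/2]^{\mathbb N}$ that is continuous in the product topology. The Schauder–Tychonoff theorem gives a fixed point, and a fixed point satisfies (3).

Let $A_0$ be the $5\times5$ circulant matrix with first row $(1,-a,2a,2a,-a)$, and let $c=(2+a)\mathbf 1$. Start at $(0,0,1+o_0,0,1+o_1)^T$. Let $y_t$ be the value written by the $t$th single-coordinate update, and let $y_{-3},\dots,y_0$ be the last four starting values. Update $t$ uses

$$
\alpha=2+a+a(y_{t-1}+y_{t-4})-2a(y_{t-2}+y_{t-3}).
$$

We claim that $y_{2i-1}=0$ and $y_{2i}=1+o_{i+1}$. This holds for $i=-1,0$. Inductively, at $t=2i-1$ we have $\alpha=2+a(o_i-2o_{i-1})\in(0,2)$, which gives zero. At $t=2i$ we have $\alpha=2+a(o_{i-1}-2o_i)$, which gives $1+o_{i+1}$ by (2) and (3).

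The selected model therefore alternates between $\{2,4\}$ and $\{1,3,5\}$. Section S2 shows how to obtain this orbit from the prescribed starting value $b$.

## 4 Applications

**(a) Right-censored data.** Every rational slope matrix arises from a censored sample.

**Proposition 1.** *Let $A$ be rational and positive definite. There are a sample size $n$, rational covariates $x_i$, indicators $\delta_i$ and a number $\lambda>0$ such that, for every $b\in\mathbb R^p$, the data $\log\tilde T_i=x_i^Tb$ give $\tilde\beta=b$ and $A_n=\lambda A$.*

*Proof.* Rational points are dense in the unit sphere. Hence the convex cone generated by the matrices $\theta\theta^T$, with $\theta$ a rational unit vector, is dense in the positive semidefinite cone and contains its interior. Thus $A=\sum_{i=1}^J\omega_i\theta_i\theta_i^T$ with $\omega_i>0$. The weights can be taken rational, because they form a nonnegative solution of a rational linear system.

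Take any number $n_0\ge1$ of failures with $x=0$. For each $i$, take two censored subjects with $x=\pm\omega_i\theta_i$. Then $n=n_0+2J$ and

$$
L_n(\beta)=\frac{n_0}{n^2}\sum_{i=1}^J\sum_{\pm}\Psi\{\pm\omega_i\theta_i^T(b-\beta),\ \omega_i/\sqrt n\}.
$$

Since $\partial_t^2\Psi(t,r)=\phi(t/r)/r$, this function is strictly convex. It is even in $\beta-b$, so $\tilde\beta=b$. Its Hessian there is $\lambda A$ with $\lambda=2n_0\phi(0)n^{-3/2}$. ∎

By Remark 1, the iterates for these data are those for $(A,b,1)$. Theorems 2 and 3 therefore hold for censored rank regression. In Theorem 3, only the log follow-up times vary with $m$, and they are rational.

**(b) Stopping rules.**

**Corollary 1.** *For the samples obtained from Theorem 3 and Proposition 1, the following hold.*

*(a) No algorithm finds the limiting model for every $m$, or approximates the limit to within less than $1/2$ in the maximum norm for every $m$.*

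*(b) For every computable function $k(m)$, there are infinitely many $m$ for which the first $k(m)$ sweeps select $S_0$ although the limiting model is $S_1$.*

*(c) For every computable rational tolerance $\tau(m)>0$, stopping at the first $k$ with $\|\beta^{(k)}-\beta^{(k-1)}\|_\infty<\tau(m)$ misses the limiting model for some $m$.*

*Proof.* An algorithm as in (a) would decide $\mathcal H$. The iterates are real algebraic numbers, so they can be computed and compared exactly. If (b) failed, running $k(m)$ sweeps would decide $\mathcal H$ for all but finitely many $m$, which is impossible. The rule in (c) always stops, because the iterates converge, so (c) follows from (a). ∎

## 5 Conclusions

Cyclic BAR on a fixed quadratic converges for almost every input. This guarantee cannot be extended to every input, and on convergent rational inputs it cannot be given a computable bound on the number of sweeps. Bounds on the eigenvalues of the slope matrix remove neither obstacle.

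The examples depend on exact relations among the data, and we have not tried to reduce the dimension in Theorem 3. They do not contradict the large-sample theory or the simulations of Seon et al. (2026). We do not know whether nonconvergence can occur for rational $b$, or whether the limit of the reweighted ridge recursion is computable. It would also be useful to find a stopping rule that is never wrong and terminates for almost every input.

## Supplementary Materials

### S1 Proof of Theorem 1

Rescale so that $a_{jj}=\lambda=1$. Define the convex function

$$
f(t)=\begin{cases}2|t|,&|t|\le1,\\ t^2/2+\log|t|+3/2,&|t|\ge1.\end{cases}
$$

This is the usual construction of a penalty from a thresholding rule (She, 2009). Update (1) minimizes $f(t)-\alpha_jt$. The minimizer is unique unless $|\alpha_j|=2$, in which case the minimizers form the segment from 0 to $\operatorname{sign}(\alpha_j)$. Thus each update minimizes

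$$
\mathcal E(\beta)=\tfrac12\beta^T(A-I)\beta-c^T\beta+\sum_jf(\beta_j)
$$

along its coordinate. Since $f(t)\ge t^2/2$, the function $\mathcal E$ is coercive. The iterates are therefore bounded, and their objective values converge.

Take any subsequence of sweeps along which the initial vector and the $p$ successive updates converge, to $y^0,\dots,y^p$. All these vectors have the same objective value. Hence both $y_j^0$ and $y_j^p$ minimize $f(t)-\alpha_jt$, where now $\alpha_j=c_j-\sum_{l\ne j}a_{jl}y_l^j$.

Let $S=\{j:|\alpha_j|>2\}$. For $j\in S$, the two minimizers have a common value $y_j$, and $y_j+1/y_j=\alpha_j$. For $j\notin S$, both lie in $\{0,\pm1\}$, because every update is zero or has modulus greater than 1. Consequently,

$$
g_S(y_S):=A_{SS}y_S+(1/y_j)_{j\in S}=c_S-\eta_S,\qquad
\alpha_j=c_j-\eta_j-A_{jS}y_S\quad(j\notin S),\tag{4}
$$

where $\eta_j=\sum_{l\notin S,\,l\ne j}a_{jl}y^j_l$. The vector $\eta$ belongs to a finite set that depends only on $A$.

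For each possible $S$ and $\eta$, exclude two sets of vectors $c$:

1. Those for which $c_S-\eta_S$ is a critical value of $g_S$ on $(\mathbb R\setminus\{0\})^S$. This set is null by Sard's theorem.
2. Those for which (4) has a solution with $\alpha_j=\pm2$ for some $j\notin S$. For each $j$ and sign, this set is smoothly parametrized by the $p-1$ variables $y_S$ and $c_l$, $l\notin S\cup\{j\}$, so it is null.

For any remaining $c$, we have $|\alpha_j|<2$ outside $S$. Thus $y^0=y^p$, this vector vanishes outside $S$, and $g_S(y_S)=c_S$. As the subsequence was arbitrary, $\beta^{(k+1)}-\beta^{(k)}\to0$.

Since $c_S$ is a regular value, $g_S(y_S)=c_S$ has finitely many solutions in any bounded part of $\{\min_{j\in S}|y_j|\ge1\}$. So there are finitely many cluster points. A bounded sequence with vanishing increments and finitely many cluster points converges. Its support is eventually constant because nonzero updates have modulus greater than 1. Finally, $b=A^{-1}c$ maps null sets to null sets. ∎

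### S2 Starting values and proof of Theorem 2

From now on, $\lambda=1$. The next lemma lets us choose $c$ and the starting value separately.

**Lemma 1.** *Let $A_0$ be rational and symmetric, with $\|A_0-I\|<\epsilon/2$. There is a larger rational symmetric $A$, with $\|A-I\|<\epsilon$, that has the following property. Suppose that iteration (1) for $(A_0,c_0)$, started at $\beta^0$, stays in $[0,3]$ coordinatewise, and that $g=c_0-A_0\beta^0$ has entries in $[1/2,3]$. Then the iteration for $A$ and*

$$
b=(g/2,\dots,g/2,\beta^0),
$$

*started at $b$, reproduces this orbit in its last block. All other coordinates vanish after every sweep.*

*Proof.* Choose an integer $N>\max(24,16/\epsilon^2)$. Place $N$ new blocks, each of the same size as $A_0$, before the original block. Let $A$ equal the identity on the new coordinates, $A_0$ on the original block, and $(2/N)I$ between each new block and the original block. Then $\|A-I\|<\epsilon/2+2/\sqrt N<\epsilon$.

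The last block of $Ab$ is $g+A_0\beta^0=c_0$. A new coordinate attached to the original coordinate $j$ has

$$
\alpha=g_j/2+2(\beta_j^0-\beta_j)/N\in(0,2),
$$

so it is set to zero. By induction, all new coordinates vanish whenever an original coordinate is updated, and the original block follows its own orbit. ∎

*Proof of Theorem 2.* In Scenario (b), $\|A_0-I\|\le6a$, the orbit stays in $[0,3]^5$, and the entries of $g$ lie in $[1-7a,2+8a]$. Take $a<\epsilon/20$ and apply Lemma 1. ∎

### S3 A simulation that tolerates errors

Write a configuration of the machine as $C=(q,n_1,n_2)$, where $q$ is the state. A step adds an increment $D$ from a finite set $\mathcal D\subset\mathbb Z^3$. The increment is determined by $q$ and by which counters vanish, and we set $D=0$ when $q=0$. Starting from $C_0=(1,m,0)$, we have $\|C_\nu\|=O(m+\nu+1)$ after $\nu$ steps.

Let $h_1,\dots,h_J$ be linear forms on $\mathbb R^{10}$. For $\sigma\in\{-1,1\}^J$, let $v(\sigma)\in\mathbb R^{10}$ be a velocity, and put $s_\sigma=\sum_j\sigma_jh_j$. We call a path $x(t)$ and a piecewise constant probability vector $w(t)$ *admissible* if, for all $t\ge0$ and all $\sigma,\sigma'$,

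$$
x(t)=x(0)+\int_0^t\sum_\sigma w_\sigma(t')v(\sigma)\,dt',\qquad
w_\sigma(t)\le w_{\sigma'}(t)\,e^{1+s_\sigma(x(t))-s_{\sigma'}(x(t))}.\tag{5}
$$

**Lemma 2.** *There are rational forms $h_j$, rational velocities $v(\sigma)$ and a computable sequence $x_m\in\mathbb Z^{10}$ with the following property. For every admissible pair with $x(0)=x_m$, the function $\sum_\sigma\sigma_Jw_\sigma(t)$ is negative at $t=0$, and it is positive at some $t$ if and only if $m\in\mathcal H$.*

*Proof.* Constants in this proof depend only on the machine.

*Construction.* Write $x=(\omega_1,\omega_2,X,Y)$. Here $(\omega_1,\omega_2)$ is a clock, and $X,Y\in\mathbb R^4$ are registers with components indexed by $0,\dots,3$. The vector $Y=U(1,C)$ represents $C$ in units of $U$. The map $\Theta_D(Y)=2Y+2Y_0(0,D)$ performs a step and doubles the unit. We use the following forms:

- the clock forms $h_1=\omega_1$ and $h_2=\omega_2$;
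- the tests $Y_1-(i-\frac12)Y_0$ for $1\le i\le Q$, $Y_2-Y_0/2$ and $Y_3-Y_0/2$;
- the components of $X-Y$, and of $\Theta_D(Y)-X$ for each $D\in\mathcal D$;
- the halting form $h_J=Y_0/4-Y_1$.

A vector $\sigma$ assigns a sign to each form. The clock part of $v(\sigma)$ is $(\sigma_1/2-\sigma_2,\ \sigma_1+\sigma_2/2)$. The signs assigned to the tests specify a state and the vanishing counters, and hence an increment $D$. If they are inconsistent, choose $D$ arbitrarily. When $\sigma_1=\sigma_2=1$, the velocity of $X$ is the vector of signs assigned to $\Theta_D(Y)-X$. When $\sigma_1=\sigma_2=-1$, the velocity of $Y$ is the vector of signs assigned to $X-Y$. All other register velocities are zero.

Let $L=L_0(m+1)^2$, where $L_0$ is a large fixed integer. The point $x_m$ has clock $(L^2,0)$ and registers $X=Y=L(1,C_0)$.

*Wrong signs.* Flipping the $j$th sign in (5) and summing gives

$$
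\sum_{\sigma:\ \sigma_jh_j(x)<0}w_\sigma\le e^{1-2|h_j(x)|}.\tag{6}
$$

Call $\sigma$ *correct* at time $t$ if it assigns the true sign to every form with $|h_j(x(t))|\ge\log(t+L)$. By (6), the incorrect vectors have total weight at most $3J/(t+L)^2$. Also, $\|v(\sigma)\|_\infty\le3/2$. Thus $x'$ is a convex combination of correct velocities, plus an error of maximum norm at most $9J/(t+L)^2$. For large $L_0$, this bound is at most $0.1$ and has integral at most 1.

*The clock.* Suppose the clock is at $(g,0)$, that $R\ge1$ bounds $\log(t+L)$ for the next $3g$ time units, and that $g/R$ is large. While $\omega_1\ge R$, we have $\omega_2'\ge0.4$, so $\omega_2$ reaches $R$ in time $O(R)$. Every correct $\sigma$ then has $\sigma_1=\sigma_2=1$, and hence clock velocity $(-1/2,3/2)$, until $\omega_1$ falls to $R$. This *middle interval* has length $2g+O(R)$. After it, $\omega_1'\le-0.4$, and the clock reaches $(0,3g+O(R))$ in a further time $O(R)$.

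The quarter turn therefore lasts at most $3g$ and multiplies the radius by a factor in $[2,4]$. By rotational symmetry, the same holds in the other quadrants. Inductively, full turn $\nu\ge0$ starts by time $(256^\nu-1)L^2$, at a radius between $16^\nu L^2$ and $256^\nu L^2$. Throughout that turn we may use $R=R_\nu=3(\nu+1)\log L$. Its four middle intervals each have length at least $16^\nu L^2$, and the remaining time is $O(R_\nu)$.

*The registers.* Let $X^\nu,Y^\nu$ be their values at the start of turn $\nu$. Put $U_\nu=Y_0^\nu$ and $\Delta_\nu=Y^\nu-U_\nu(1,C_\nu)$. We prove by induction that

$$
2^{\nu-1}L\le U_\nu\le2^{\nu+1}L,\qquad \|\Delta_\nu\|_\infty\le U_\nu/10,\qquad\|X^\nu-Y^\nu\|_\infty\le U_\nu.\tag{7}
$$

This is clear for $\nu=0$. Outside the first and third middle intervals of turn $\nu$, both registers move by $O(R_\nu)$ in total.

In the first middle interval, $Y$ moves by at most 1, so $Y=Y^\nu+O(R_\nu)$. By (7), each test then has the sign prescribed by $C_\nu$ and modulus at least $0.4U_\nu-O(R_\nu)\ge R_\nu$. Every correct $\sigma$ therefore chooses $D=C_{\nu+1}-C_\nu$. Each component of $X$ moves towards the corresponding component of $\Theta_D(Y^\nu)$, at speed at least $0.9$, whenever their distance exceeds a constant times $R_\nu$. The initial distance is $O\{2^\nu L(m+\nu+1)\}$, which is less than half the length of the interval. So $X$ ends at $\Theta_D(Y^\nu)+O(R_\nu)$.

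In the third middle interval, $X$ moves by at most 1, and the same argument brings $Y$ to within $O(R_\nu)$ of $X$. Thus $X^{\nu+1}$ and $Y^{\nu+1}$ both equal $\Theta_D(Y^\nu)+O(R_\nu)$. It follows that

$$
U_{\nu+1}=2U_\nu+O(R_\nu),\qquad \Delta_{\nu+1}=2\Delta_\nu+O\{(m+\nu+1)R_\nu\}.
$$

Summing these recursions from the first turn gives

$$
|U_{\nu+1}-2^{\nu+1}L|+\|\Delta_{\nu+1}\|_\infty=O\{2^\nu(m+1)\log L\}.
$$

As $L_0\to\infty$, the ratio $(m+1)(\log L)/L$ tends to zero uniformly in $m$. This proves (7) for $\nu+1$.

*Halting.* During turn $\nu$, each component of $Y$ stays within $O(R_\nu)$ of the interval between its values in $Y^\nu$ and $\Theta_D(Y^\nu)$. If the machine never halts, then $Y_0\le2U_\nu+O(R_\nu)$ and $Y_1\ge0.9U_\nu-O(R_\nu)$ during that turn. Hence $h_J\le-1$ at all times. If $C_\nu$ has state 0, then $h_J\ge0.15U_\nu\ge1$ at the start of turn $\nu$. In both cases $h_J(x_m)=-3L/4$. By (6), $\sum_\sigma\sigma_Jw_\sigma$ has the sign of $h_J$ whenever $|h_J|\ge1$. ∎

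### S4 Embedding the simulation in the cyclic updates

Squares of vectors and the function $\psi$ are applied componentwise. Write $\operatorname{low}(H)$ for the lower triangular part of $H$, including the diagonal.

**Lemma 3.** *Let $d\ge2$ and $K_0=(I+\mathbf 1\mathbf 1^T/d)/2\in\mathbb R^{d\times d}$. For every rational $K$ sufficiently close to $K_0$, there is a rational symmetric positive semidefinite $H$ of order $2d^2$, with positive diagonal, and a rational $P$ whose columns form a basis of $\ker H$, such that*

$$
\{P^T\operatorname{low}(H)P\}^{-1}P^T(Pz)^2=Kz^2\qquad(z\in\mathbb R^d).\tag{8}
$$

*This remains true when $H$ and $P$ are multiplied by the same positive rational number.*

*Proof.* Let $V$ be the $d^2\times d$ matrix whose rows are the unit vectors $e_i^T$ and the differences $(e_i-e_j)^T$ for all ordered pairs $i\ne j$. The differences occur with both signs, so $V^T(Vz)^2=z^2$.

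As $S$ ranges over the symmetric matrices of order $d^2$, the matrix $2\operatorname{low}(S)-S$ ranges over all sums of a diagonal and a skew-symmetric matrix. Hence the rational linear map

$$
\mathcal B(S)=V^T\{2\operatorname{low}(S)-S\}V
$$

is onto $\mathbb R^{d\times d}$. Indeed, the outer squares of the rows of $V$ span the symmetric matrices, and the rows $e_i^T$ alone yield all skew-symmetric matrices.

Let $S_*$ be diagonal, with entry 1 for each unit row and $1/(2d)$ for each difference row. Then $\mathcal B(S_*)=2I-\mathbf 1\mathbf 1^T/d=K_0^{-1}$. Let $\Omega$ be the orthogonal projection onto the orthogonal complement of the range of $V$, which is a rational matrix. For $K$ near $K_0$ and small rational $\tau>0$, surjectivity gives a rational positive definite $S$ near $S_*$ with

$$
\mathcal B(S)=K^{-1}-\tau V^T\operatorname{low}(\Omega)V.
$$

Set

$$
H=\begin{pmatrix}S+\tau\Omega&-S\\-S&S\end{pmatrix},\qquad P=\frac12\begin{pmatrix}V\\V\end{pmatrix}.
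$$

The quadratic form of $H$ is $(u_1-u_2)^TS(u_1-u_2)+\tau\|\Omega u_1\|^2$, so $H$ is positive semidefinite and its kernel is the range of $P$. Moreover, $P^T\operatorname{low}(H)P=K^{-1}/4$ and $P^T(Pz)^2=z^2/4$. This gives (8). Under a common rescaling of $H$ and $P$, both expressions are multiplied by the cube of the factor. ∎

**Lemma 4.** *There is an integer $p_0$ such that, for every $\gamma>0$, there are a rational symmetric $p_0\times p_0$ matrix $H\succeq0$ with absolute row sums at most $\gamma$, a vector $\ell\in\mathbb Q^{p_0}$, and a computable sequence $u_m\in\mathbb Q^{p_0}$ with the following property. Let $\mathbf 1+u^{(k)}$ be the iterates of (1) for the matrix $I+H$ and $c=(2I+H)\mathbf 1$, with $u^{(0)}=u_m$. Then $\|u^{(k)}\|_1\le1/4$ for all $k$, and $u^{(k)}\to0$. Furthermore, $\ell^Tu^{(k)}>0$ for some $k\ge1$ if and only if $m\in\mathcal H$.*

*Proof.* *Step 1: the matrices.* Use the objects of Lemma 2. Choose a rational $\theta>0$ so small that the matrix $W_{\sigma\sigma'}=\theta s_\sigma(v(\sigma'))$ has entries of modulus at most $0.1$. For $\zeta\in\mathbb R^{2^J}$, put

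$$
\rho=\sum_\sigma\zeta_\sigma,\qquad F_\sigma(\zeta)=-\zeta_\sigma\{\rho-(W\zeta)_\sigma\}.
$$

By polarization, $F(\zeta)=\sum_lf_l(\mu_l^T\zeta)^2$ for finitely many rational vectors $f_l,\mu_l$. Define matrices $M$ and $N$ by listing their corresponding rows in pairs:

$$
(\pm\mu_l,\,-f_l)\ \text{ for each }l,\qquad \pm(e_\sigma,\,e_\sigma/2)\ \text{ for each }\sigma,\qquad \Big(0,\ 2\sum_lf_l\Big).
$$

Let $d$ be the number of rows. Direct summation gives

$$
M^T\mathbf 1=N^T\mathbf 1=0,\qquad N^TM=I,\qquad N^T(M\zeta)^2=-2F(\zeta).\tag{9}
$$

The matrix $E=I-\mathbf 1\mathbf 1^T/d-MN^T$ therefore satisfies $E^2=E$, $E\mathbf 1=0$, $\mathbf 1^TE=0$, $EM=0$ and $N^TE=0$.

Take $K=K_0+\eta E/2$, with rational $\eta\in(0,1)$ small enough for Lemma 3. Then $K\mathbf 1=\mathbf 1$, $N^TK=N^T/2$, and $2Ky=y+\eta Ey$ for $y\perp\mathbf 1$. Lemma 3 supplies $H$ and $P$, with $p_0=2d^2$. Rescale them so that the absolute row sums of $H$ are at most $\gamma$. Constants below depend on these fixed matrices, but not on $m$.

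*Step 2: one sweep.* Put $\beta=\mathbf 1+u$ and $\Lambda=\operatorname{low}(H)$. At $u=0$, the equation solved by update $j$ has the distinct roots 1 and $1/(1+H_{jj})$, and (1) selects the root 1. So the sweep $u\mapsto u^+$ is smooth near zero and fixes zero. By (2), it satisfies $\Lambda u^++(H-\Lambda)u+\psi(u^+)=0$, that is,

$$
u^+=Gu-\Lambda^{-1}\psi(u^+),\qquad G=I-\Lambda^{-1}H.\tag{10}
$$

Let $\|u\|_H^2=u^THu$. Expanding the square gives the classical Gauss–Seidel identity

$$
\|Gu\|_H^2=\|u\|_H^2-\sum_jH_{jj}(\Lambda^{-1}Hu)_j^2.
$$

By compactness of the unit sphere modulo $\ker H$, there is $\chi<1$ with $\|Gu\|_H\le\chi\|u\|_H$ for all $u$.

Let $Z=(P^T\Lambda P)^{-1}P^T\Lambda$. Then $ZP=I$, $ZG=Z$, $GP=P$ and $u=PZu+O(\|u\|_H)$. Define

$$
z=Zu,\qquad r=\mathbf 1^Tz/d,\qquad y=z/r-\mathbf 1,\qquad \zeta=N^Ty,\qquad \xi=Ey,
$$

so that $y=M\zeta+\xi$. For a small constant $\rho_*$, consider the region

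$$
0<\rho\le\rho_*,\qquad \min_\sigma\zeta_\sigma\ge\rho^{3/2},\qquad \|\xi\|\le\rho^{7/4},\qquad 0<r\le\rho^6,\qquad \|u\|_H\le r^{3/2}.\tag{11}
$$

In this region, $y=O(\rho)$, $u=O(r)$ and $u^+=Pz+O(r^{3/2})$. Applying $Z$ to (10) and using (8) gives $z^+=z-Kz^2+O(r^{5/2})$. Since $z^2=r^2(\mathbf 1+2y+y^2)$ and $r^{1/2}\le\rho^3$, this becomes

$$
z^+=r(1-r)(\mathbf 1+y)-r^2(\eta\xi+Ky^2)+O(r^2\rho^3).
$$

Averaging the components gives

$$
r^+=r(1-r)\{1+O(r\rho^2)\}.\tag{12}
$$

Next apply $E$ and $N^T$ to $z^+$, and divide by $r^+$. Using (9) and $y^2=(M\zeta)^2+O(\rho^{11/4})$, we obtain

$$
\xi^+=(1-\eta r)\xi+O(r\rho^2),\qquad \zeta^+=\zeta+rF(\zeta)+O(r\rho^{11/4}).
$$

Since $\zeta_\sigma\ge\rho^{3/2}$, the second relation yields

$$
\zeta_\sigma^+/\zeta_\sigma=1-r\rho+r(W\zeta)_\sigma+O(r\rho^{5/4}).\tag{13}
$$

*Step 3: the region is invariant.* For small $\rho_*$, each ratio in (13) lies in $[1-1.15r\rho,\ 1-0.85r\rho]$, and therefore so does $\rho^+/\rho$. Decreasing $\rho_*$ if necessary, we get

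$$
\begin{aligned}
\zeta_\sigma^+&\ge\rho^{3/2}(1-1.15r\rho)\ge\rho^{3/2}(1-0.85r\rho)^{3/2}\ge(\rho^+)^{3/2},\\
\|\xi^+\|&\le\rho^{7/4}(1-\eta r/2)\le(\rho^+)^{7/4},\\
0<r^+&\le\rho^6(1-r/2)\le(\rho^+)^6,\\
\|u^+\|_H&\le\chi r^{3/2}+O(r^2)\le(r^+)^{3/2}.
\end{aligned}
$$

So an orbit that starts in (11) stays there. We also take $\rho_*$ small enough that $\|u\|_1\le1/4$ in the region.

Index the orbit by $k$. By (12), $1/r_{k+1}-1/r_k\in[1/2,2]$. Hence $u^{(k)}\to0$ and $\sum_kr_k=\infty$. Since $1/\rho_{k+1}-1/\rho_k\ge0.85r_k$, we have $\rho_k\to0$. The two bounds on $\rho_{k+1}/\rho_k$ now give

$$
\sum_kr_k\rho_k=\infty,\qquad
\sum_kr_k\rho_k^{5/4}\le2\sum_k\frac{\rho_k-\rho_{k+1}}{\rho_k^{3/4}}\le8\rho_0^{1/4}.\tag{14}
$$

*Step 4: the input and output.* Given $m$, compute a positive rational probability vector $w^0$ such that the numbers $\log w^0_\sigma-s_\sigma(x_m)$ are within $1/8$ of a common value. Choose a rational $\rho_0$ with $0<\rho_0\le\min\{\rho_*,\min_\sigma(w^0_\sigma)^2\}$, and set

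$$
u_m=\rho_0^6\,P(\mathbf 1+\rho_0Mw^0).
$$

This point has $\zeta=\rho_0w^0$, $\xi=0$, $r=\rho_0^6$ and $\|u\|_H=0$, so it satisfies (11). It is computable from $m$, because $\rho_*$ can be taken to be a fixed rational number.

Let $t_0=0$ and $t_{k+1}=t_k+\theta r_k\rho_k$. By (14), $t_k\to\infty$. Put $w(t)=\zeta^{(k)}/\rho_k$ on $[t_k,t_{k+1})$, and define $x(t)$ by the integral in (5), with $x(0)=x_m$. Over that interval, $s_\sigma(x(t))$ changes linearly by the total amount $r_k(W\zeta^{(k)})_\sigma$.

Take logarithms in (13), sum over sweeps, and use (14). This shows that the numbers $\log w_\sigma(t)-s_\sigma(x(t))$ are within $1/8+O(\rho_0^{1/4})$ of a value that does not depend on $\sigma$. For small $\rho_*$ this bound is at most $1/2$, so $(x,w)$ is admissible.

Finally, define $\ell$ by $\ell^Tu=\sum_\sigma\sigma_J(N^TZu)_\sigma$. Then

$$
\ell^Tu^{(k)}=r_k\rho_k\sum_\sigma\sigma_Jw_\sigma(t_k),
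$$

and the last assertion follows from Lemma 2. ∎

### S5 Proof of Theorem 3

Choose a rational $\kappa$ with $0<\kappa<\epsilon/\{10(p_0+2)\}$. Apply Lemma 4 with $\gamma=\kappa/10$, and rescale $\ell$ so that $\|\ell\|_1\le1/10$. After the $p_0$ main coordinates $\mathbf 1+u$, append two coordinates $\beta'$ and $\beta''$, both started at zero. Set

$$
A_0=\begin{pmatrix}I+H&-\kappa\ell&\kappa\mathbf 1\\-\kappa\ell^T&1&-\kappa\\ \kappa\mathbf 1^T&-\kappa&1\end{pmatrix},\qquad
c_0=\begin{pmatrix}(2I+H)\mathbf 1\\2-\kappa\ell^T\mathbf 1\\2-\kappa/2+\kappa p_0\end{pmatrix}.
$$

Then $\|A_0-I\|\le\kappa(p_0+2)<\epsilon/2$. The arguments in (1) are

$$
\begin{aligned}
\alpha_j&=2+H_{jj}-\sum_{l\ne j}H_{jl}u_l+\kappa\ell_j\beta'-\kappa\beta''\qquad(j\le p_0),\\
\alpha'&=2+\kappa\ell^Tu+\kappa\beta'',\\
\alpha''&=2-\kappa/2-\kappa\mathbf 1^Tu+\kappa\beta'.
\end{aligned}
$$

If all coordinates lie in $[0,3]$, these arguments lie in $(1,3)$. The diagonal entries of $A_0$ are at least 1, so all coordinates remain in $[0,3]$.

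While $\beta'=\beta''=0$, the main coordinates follow the orbit of Lemma 4, and $\alpha''\le2-\kappa/4$. If $m\notin\mathcal H$, then also $\alpha'\le2$ in every sweep. Both extra coordinates stay at zero, while the main coordinates stay positive and converge to $\mathbf 1$.

If $m\in\mathcal H$, consider the first sweep $k\ge1$ with $\ell^Tu^{(k)}>0$. It sets $\beta'>1$. Then $\alpha''>2+\kappa/4$, so it also sets $\beta''>1$. Whenever $\beta''\ge1$,

$$
\alpha_j\le2+\frac{2\kappa}{10}+\frac{3\kappa}{10}-\kappa<2\qquad(j\le p_0).
$$

The next sweep therefore sets every main coordinate to zero. With $u=-\mathbf 1$ and $\beta',\beta''\ge1$, both $\alpha'$ and $\alpha''$ exceed $2+\kappa/2$, so this pattern persists. From then on, each extra coordinate is updated by a continuous increasing function of the other. Their sequences are thus monotone and bounded, and converge to limits of at least 1.

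It remains to apply Lemma 1 with $\beta^0=(\mathbf 1+u_m,0,0)$. The main block of $g=c_0-A_0\beta^0$ is $\mathbf 1-(I+H)u_m$, whose entries lie in $[1/2,3/2]$. The other two entries are the initial values of $\alpha'$ and $\alpha''$, which lie in $(1,3)$. Lemma 1 gives a matrix $A$ that does not depend on $m$, and rational vectors $b_m$ that are computable from $m$. Take $S_0$ to be the main coordinates and $S_1$ the two extra coordinates. ∎

## References

Andrade, G. P., Frongillo, R., and Piliouras, G. (2023). No-regret learning in games is Turing complete. In *ACM Conference on Economics and Computation*.

Asarin, E., Maler, O., and Pnueli, A. (1995). Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, 138:35–65.

Branicky, M. S. (1995). Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science*, 138:67–100.

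Brown, B. M. and Wang, Y.-G. (2007). Induced smoothing for rank regression with censored survival times. *Statistics in Medicine*, 26:828–836.

Chatziafratis, V., Roughgarden, T., and Wang, J. R. (2019). On the computational power of online gradient descent. In *Conference on Learning Theory*. arXiv:1807.01280.

Cubadda, G., Margaritella, L., and Prifti, O. (2026). Broken adaptive ridge in high-dimensional vector autoregressions. arXiv:2611.18227.

Dai, L., Chen, K., Sun, Z., Liu, Z., and Li, G. (2018). Broken adaptive ridge regression and its asymptotic properties. *Journal of Multivariate Analysis*, 168:334–351.

Frommlet, F. and Nuel, G. (2016). An adaptive ridge procedure for $L_0$ regularization. *PLoS ONE*, 11:e0148620.

Kawaguchi, E. S., Shen, J. I., Suchard, M. A., and Li, G. (2021). Scalable algorithms for large competing risks data. *Journal of Computational and Graphical Statistics*, 30:685–693. arXiv:1911.02720.

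Mazumder, R., Friedman, J. H., and Hastie, T. (2011). SparseNet: Coordinate descent with nonconvex penalties. *Journal of the American Statistical Association*, 106:1125–1138.

Minsky, M. L. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Powell, M. J. D. (1973). On search directions for minimization algorithms. *Mathematical Programming*, 4:193–201.

Roughgarden, T. and Wang, J. R. (2016). The complexity of the $k$-means method. In *European Symposium on Algorithms*.

Seon, S., Bandyopadhyay, D., Park, S., Kim, D., and Choi, T. (2026). Censored broken adaptive ridge rank regression via induced smoothing. arXiv:2606.31094.

She, Y. (2009). Thresholding-based iterative selection procedures for model selection and shrinkage. *Electronic Journal of Statistics*, 3:384–415.
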